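# Which Hessian conditions make global optimality verifiable in mixed integer nonlinear programming?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We classify the second-order conditions under which global optimality over a mixed integer box can be verified efficiently. The conditions considered confine the Hessian to a family of convex cones that is closed under relabelling, fixing and adding variables. For every such family we bound from above and below the number of evaluations needed to certify optimality within a tolerance. With continuous variables, this number is polynomial in the dimension, the box size and the inverse tolerance exactly when the condition implies convexity or submodularity. With integer variables only submodularity remains. The dependence on box size and tolerance is then polylogarithmic exactly when the condition also implies diagonal dominance or concavity in each variable. For pure integer quadratic programs we obtain a corresponding trichotomy of running times.

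**Keywords:** Global optimality conditions; Mixed integer nonlinear programming; Bound constraints; Submodularity; Complexity classification

(2020 MSC 90C26, 90C11, 90C60)

## 1 Introduction

We study the problem

$$
(\mathrm{MINP})\quad
\begin{cases}
\min f(x),\\
\text{s.t. } x_i\in[u_i,v_i],\ i\in I,\\
\phantom{\text{s.t. }} x_j\in\{p_j,p_j+1,\dots,q_j\},\ j\in J.
\end{cases}
$$

Here $I$ and $J$ partition $\{1,\dots,n\}$, the bounds $u_i<v_i$ are real, the bounds $p_j<q_j$ are integers, and $f$ is $C^2$ near the convex hull of the feasible set.

A proof that a point solves MINP needs some global knowledge of $f$, usually a condition on its Hessian. Beck and Teboulle [1] and Jeyakumar, Rubinov and Wu [2] gave global optimality conditions for quadratic objectives. Quan and Li [3] treated $C^2$ objectives, deriving a necessary condition from a diagonal upper bound on the Hessian and a sufficient condition from a diagonal lower bound. Their two conditions generally leave a gap. This leads to our question: which assumptions on the Hessian guarantee that *every* global minimizer has a short certificate?

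Several such assumptions are known. Nemirovski and Yudin [4] showed that continuous convex problems need few evaluations, whereas general smooth problems need exponentially many. Baes, Oertel and Weismantel [5] and Basu and Oertel [6] treated mixed integer convex problems. Nonpositive mixed derivatives give submodularity (Topkis [7], Bach [8]), and adding diagonal dominance gives $L^\natural$-convexity (Murota [9]). In the converse direction, Thapper and Živný [10] classified the tractable finite-valued constraint languages on a fixed finite domain. Bodirsky, Mamino and Viola [11] proved that submodularity is a maximal tractable property of piecewise linear homogeneous costs. We know of no previous classification of Hessian conditions for continuous variables or for integer variables of arbitrary range.

In this paper we give such a classification for conditions that treat all variables alike and are preserved by nonnegative sums and by fixing variables. Let the box have edges at most $R$, let the Hessian have norm at most $1$, and let the tolerance be $n/R$. The worst-case number of evaluations in a certificate is as follows.

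| The condition is | Continuous variables | Integer or mixed variables |
|---|---|---|
| dominant, or submodular and separately concave | $\mathrm{poly}(n,\log R)$ | $\mathrm{poly}(n,\log R)$ |
| submodular and convex, not dominant | $\mathrm{poly}(n,\log R)$ | $\mathrm{poly}(n,R)$ |
| submodular, neither convex nor separately concave | $\mathrm{poly}(n,R)$ | $\mathrm{poly}(n,R)$ |
| convex, not submodular | $\mathrm{poly}(n,\log R)$ | $2^{\Theta(n)}$, up to a factor $\log R$ |
| separately concave, not submodular | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| none of these | $R^{\Theta(n)}$ | $R^{\Theta(n)}$ |

The exponential entries hold for all large $n$ and $R$, and no entry $\mathrm{poly}(n,R)$ can be improved to $\mathrm{poly}(n,\log R)$.

Section 2 defines these terms and proves the lower bounds, which are our main contribution. Section 3 derives the upper bounds from known methods. Both sections also treat the running time of quadratic programs and give examples.

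## 2 Necessary conditions for verifiability of MINP

We begin with notation. Let $S$ be the feasible set of MINP and $\bar S$ its convex hull. We write $\mathbf 1$ for the all-ones vector, $E_{11}=e_1e_1^T$, and $\|\cdot\|$ for the spectral norm of a matrix or quadratic form.

A **Hessian class** is a sequence $K=(K_n)_{n\ge1}$ of convex cones of symmetric $n\times n$ matrices, each containing $0$, that is closed under

- simultaneous permutation of rows and columns,
- passage to principal submatrices,
- bordering by a zero row and column.

We call $K$

- **convex** if all its members are positive semidefinite;
- **submodular** if all their off-diagonal entries are nonpositive;
- **separately concave** if all their diagonal entries are nonpositive;
- **dominant** if it is submodular and all row sums are nonnegative;
- **diagonal** if all its members are diagonal.

A dominant class is convex by Gershgorin's theorem.

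Let $R\ge2$ be an integer and put $\varepsilon=n/R$. We consider boxes $\bar S$ with edges at most $R$. An objective $f$ is **admissible** if $\nabla^2f(x)\in K_n$ and $\|\nabla^2f(x)\|\le1$ on $\bar S$.

A finite set $P\subset\bar S$ is a **certificate** for a global minimizer $\bar x$ of $f$ if
$$g(\bar x)\le\min_S g+\varepsilon$$
for every admissible $g$ whose value, gradient and Hessian agree with those of $f$ on $P$. Let $V(n,R)$ be the least integer such that every global minimizer of every admissible problem has a certificate of at most that size. Define $V_c$ and $V_z$ likewise for purely continuous and purely integer problems. Thus $V_c,V_z\le V$.

**Theorem 2.1 (Necessary number of evaluations).** For every Hessian class $K$ there are constants $c,C>0$ with the following properties.

(a) If $K$ is not submodular, then $V_z(n,R)\ge2^{cn}$ for $n,R\ge C$. If $K$ is also separately concave, the same bound holds for $V_c$.

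(b) If $K$ is neither convex nor separately concave, then $V_c(k,R),V_z(k,R)\ge cR$ for some fixed $k$ and all $R\ge C$.

(c) If $K$ is neither submodular, convex nor separately concave, then $V_c(n,R),V_z(n,R)\ge R^{cn}$ for $n,R\ge C$.

(d) If $K$ is submodular but neither dominant nor separately concave, then for each $R\ge C$ there is $n\le C\log R$ with $V_z(n,R)\ge R^c$.

The proof uses three lemmas. The first finds useful matrices in $K$.

**Lemma 2.2.**

(i) If $K$ is not submodular, there is an integer $d$ such that, for all $m$, the cone $K_m$ contains every symmetric matrix with off-diagonal entries in $[0,1]$ and diagonal entries $dm$. If $K$ is separately concave, then $d\le0$.

(ii) If $K$ is not separately concave, it contains all nonnegative diagonal matrices. If, in addition, some member has an off-diagonal entry of sign $\sigma\in\{-1,1\}$, there is a positive integer $a$ such that $K$ contains every symmetric $H$ with
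$$\sigma H_{ij}\ge0\quad(i\ne j),\qquad H_{ii}\ge a\sum_{j\ne i}|H_{ij}|.$$

(iii) If $K$ is neither convex nor separately concave, there are a positive semidefinite $k\times k$ matrix $G$, a vector $v\in\mathbb Z^k$ and $\tau>0$ such that
$$Gv=0,\qquad v_1\ge1,\qquad G+tE_{11}\in K_k\quad\text{for all }t\ge-\tau.$$
If $K$ is also not submodular, $G$ can be chosen rational.

**Proof.** Suppose some member has an off-diagonal entry of sign $\sigma$. Restricting to two indices, symmetrizing and scaling gives
$$\begin{pmatrix}b&\sigma\\ \sigma&b\end{pmatrix}\in K_2,\qquad (b)\in K_1,$$
for some real $b$. Place the first matrix on each pair $\{i,j\}$ with weight $|H_{ij}|$. The sum has off-diagonal entries $\sigma|H_{ij}|$ and diagonal entries $b\sum_{j\ne i}|H_{ij}|$.

For (i), take $\sigma=1$ and $d=\operatorname{sign}(b)\lceil|b|\rceil$, and complete the diagonal with nonnegative multiples of $(b)$.

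For (ii), a positive diagonal entry gives $(1)\in K_1$, and hence all nonnegative diagonal matrices. Any positive integer $a\ge b$ then works.

For (iii), let $k$ be least such that $K_k$ contains a matrix $H$ with least eigenvalue $\lambda<0$. The proper principal submatrices of $H$ are positive semidefinite, so an eigenvector for $\lambda$ has no zero entry. Take a rational vector $v$ close to this eigenvector and put
$$\Delta=\operatorname{diag}\bigl(-(Hv)_i/v_i\bigr),\qquad G=H+\Delta.$$
The diagonal entries of $\Delta$ are close to $-\lambda$, hence positive. We have $Gv=0$, and the proper principal submatrices of $G$ are positive definite. Therefore $G$ is positive semidefinite. Take $\tau=\Delta_{11}$ and rescale $v$.

If $K$ is not submodular, we may first make $H$ rational by adding a small matrix from (ii). Then $G$ is rational. ∎

**Lemma 2.3.** Let $x^1,\dots,x^M$ be global minimizers of $f$ over $S$, and let $\varphi_1,\dots,\varphi_M$ be $C^2$ functions with $\varphi_j(x^l)=\delta_{jl}$. Suppose that $f+\sum_jc_j\varphi_j$ is admissible whenever all $|c_j|\le2\varepsilon$. Then every certificate for $x^1$ has at least $(M-1)/(n+1)^2$ points.

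**Proof.** Vanishing of the value, gradient and Hessian at one point imposes at most $(n+1)^2$ linear conditions. If $(n+1)^2|P|<M-1$, there is a nonzero coefficient vector with $c_1=0$ for which $\sum_jc_j\varphi_j$ satisfies these conditions on $P$. Scale it so that all $|c_j|\le2\varepsilon$ and some $c_l=-2\varepsilon$. Then $g=f+\sum_jc_j\varphi_j$ is admissible and $g(x^l)=g(x^1)-2\varepsilon$. So $P$ is not a certificate. ∎

The next lemma shows that any failure of dominance allows integrality to cancel curvature, even in a convex class.

**Lemma 2.4.** Let $K$ be submodular but neither dominant, separately concave nor diagonal. There is a positive integer $C_0$ such that, for each integer $N\ge2$, one can construct in time polynomial in $\log N$ a rational convex quadratic $F$ in at most $C_0\log N$ variables with these properties:

1. $F\ge0$ at all integer points.
2. For each $t\in\{0,\dots,N\}$, $F$ vanishes at an integer point with first coordinate $t$ and all coordinates in $[0,N+2]$.
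3. $\|\nabla^2F\|\le C_0$, and $\nabla^2F+sE_{11}\in K$ for $|s|\le N^{-C_0}$.

**Proof.** Let $\mathcal Q$ be the set of polynomials of degree at most two with Hessian in $K$. It is closed under nonnegative sums, addition of affine functions, and fixing variables.

*Step 1: a gain larger than one.* Some $H\in K$ has a row with negative sum. We may assume that this row has a nonzero off-diagonal entry. Otherwise $(-1)\in K_1$, and we can lower a diagonal entry of a nondiagonal member to obtain such a row.

Give this row the index $0$ and the others the indices $1,\dots,p$. After averaging over permutations of $1,\dots,p$ and scaling, we have $H_{0j}=-1$ for $j\ge1$ and $H_{00}<p$. Choose an even integer $D\ge2$ so large that
$$\alpha=1+1/D\quad\text{satisfies}\quad\kappa:=1-\alpha H_{00}/p>0.$$
Write $\mu(x)=\frac1p\sum_{j=1}^px_j$. Completing the square in the form of $(\alpha/p)H$ gives
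$$(z-\alpha\mu(x))^2-\kappa z^2+U(x)\in\mathcal Q,\tag{1}$$
where $z$ is a scalar variable and $U$ is a fixed quadratic form on $\mathbb R^p$.

Take $a$ from Lemma 2.2(ii) with $\sigma=-1$, and a rational $\theta$ with $0<\theta\le\kappa/(2ap)$. Put $\Lambda(y)=\sum_{i<j}(y_i-y_j)^2$ for $y\in\mathbb R^p$. Then
$$\kappa|y|^2+\theta\Lambda(y)+E(y)\in\mathcal Q\tag{2}$$
for every quadratic form $E$ with $\|E\|\le\theta$. Indeed, the matrix of this form has off-diagonal entries in $[-2\theta,0]$ and diagonal entries at least $\kappa-\theta\ge2a\theta(p-1)$.

*Step 2: one stage.* Let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$. Introduce variables $w_{ir}$ for $1\le i\le p$ and $0\le r<pD$, and write $y_i=w_{i0}$. Define
$$h(x,w)=\theta\Lambda(y)+\sum_{i,r}\left[\Bigl(w_{ir}-\alpha\mu(x)-\frac12-\frac r{pD}\Bigr)^2-\Bigl\langle\frac r{pD}\Bigr\rangle^2\right].$$
For integer $x$, the number $\alpha\mu(x)+\frac12$ is a multiple of $1/(pD)$. As $r$ varies, the targets $\alpha\mu(x)+\frac12+\frac r{pD}$ therefore run through all such multiples modulo $1$. It follows that $h\ge0$ at integer points. Equality holds when every $w_{ir}$ is a nearest integer to its target and all $y_i$ are equal.

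Adding (2), one copy of (1) for each $w_{ir}$, and the terms $\kappa w_{ir}^2$ with $r\ge1$, we get
$$h(x,w)+p^2D\,U(x)+E(y)\in\mathcal Q\qquad(\|E\|\le\theta).\tag{3}$$

*Step 3: a chain of stages.* Choose a rational $\omega\in(0,\frac12]$ with $\omega p^2D\|U\|\le\theta$. Let $T$ be least with $\alpha^T>N$, and put
$$F=\sum_{l=1}^T\omega^l\,h(y^{(l-1)},w^{(l)}),\qquad y^{(0)}=0.$$
Regard $y^{(T)}_1$ as the first variable. The function $F$ is rational and convex, has $p^2DT$ variables, and satisfies property 1. Its Hessian norm is bounded independently of $N$.

Apply (3) at stage $l$ with $E=-\omega p^2D\,U$ for $l<T$, and with $E$ arbitrary for $l=T$. In the weighted sum the terms in $U$ cancel. Hence $F+\omega^TE(y^{(T)})\in\mathcal Q$ whenever $\|E\|\le\theta$. Since $T=O(\log N)$, property 3 follows.

For property 2, put $t_T=t$ and $t_{l-1}=\lfloor t_l/\alpha\rfloor$, so that $t_0=0$. The number $t_l-\alpha t_{l-1}$ lies in $[0,1+1/D)$ and is a multiple of $1/D$, so it lies in $[0,1]$. Thus $t_l$ is a nearest integer to $\alpha t_{l-1}+\frac12$. Set $y^{(l)}=t_l\mathbf 1$ and give each remaining variable an integer value nearest to its target. Every stage vanishes, and all coordinates lie in $[0,N+2]$. ∎

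**Proof of Theorem 2.1.** We first construct the functions needed in Lemma 2.3. Let $q\ge2$ and $m=2\ell$. A Hamming ball of radius $\ell/8$ in $\{0,\dots,q-1\}^\ell$ has at most $2^{0.55\ell}q^{\ell/8}\le q^{3\ell/4}$ points. Greedy selection gives at least $q^{\ell/4}$ words at mutual distance greater than $\ell/8$. Replace each word $u$ by $(u,(q-1)\mathbf 1-u)$. We obtain a set $X\subset\{0,\dots,q-1\}^m$ with
$$|X|\ge q^{\ell/4},\qquad\sum_it_i=\ell(q-1)\quad(t\in X),$$
whose distinct points differ in more than $m/8$ coordinates.

Fix smooth functions $\psi,\chi:\mathbb R\to[0,1]$ with $\psi(0)=0$, $\psi(u)=1$ for $|u|\ge\frac12$, $\chi(0)=1$, and $\chi(u)=0$ for $u\ge\frac1{32}$. For $t\in X$ put
$$A_t(s)=\frac1m\sum_{i=1}^m\psi(s_i-t_i),\qquad\varphi_t=\chi(A_t).$$
For $t\ne t'$ we have $A_t+A_{t'}\ge\frac18$ everywhere. Hence $\varphi_t(t')=\delta_{tt'}$, and near any point at most one $\varphi_t$ is nonzero. So there is an absolute constant $B\ge\max|\psi''|$ such that $\Phi=\sum_tc_t\varphi_t$ satisfies
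$$|\partial_{ii}\Phi|\le\frac Bm\max_t|c_t|,\qquad|\partial_{ij}\Phi|\le\frac B{m^2}\max_t|c_t|\quad(i\ne j).\tag{4}$$

We now consider the four cases. Any variables not mentioned are absent from the objective.

**Case (a).** Take $q=2$ and $\ell=\lfloor n/2\rfloor$. With $d$ from Lemma 2.2(i), put
$$f_0(s)=\frac14\Bigl(\sum_is_i-\ell\Bigr)^2+\frac12\Bigl(dm-\frac12\Bigr)\sum_is_i(s_i-1).$$
Its Hessian has off-diagonal entries $\frac12$ and diagonal entries $dm$. Every point of $X$ minimizes $f_0$ on $\{0,1\}^m$, and also on $[0,1]^m$ if $d\le0$.

Replace each $\varphi_t$ by its multilinear interpolant on $\{0,1\}^m$. The pure second derivatives now vanish. On the cube, each mixed derivative of the interpolant of $\Phi$ is an average of the corresponding mixed derivative of $\Phi$, so (4) still holds.

For $|c_t|\le m^2/(2B)$, the Hessian of $f_0+\Phi$ therefore has off-diagonal entries in $[0,1]$ and diagonal entries $dm$. It lies in $K_m$ and has norm at most $(|d|+1)m$. After division by this number, coefficients up to $m/(2B(|d|+1))$ are allowed. This exceeds $2\varepsilon$ once $R$ is larger than a constant. Lemma 2.3 gives the bound $(2^{\ell/4}-1)/(n+1)^2$, which proves (a).

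**Case (b).** Take $G,v,\tau,k$ from Lemma 2.2(iii), and put $b=\|v\|_\infty$ and $q=\lfloor R/(2b)\rfloor$. On $[-bq,bq]^k$, the function $\frac12x^TGx$ is minimized at the integer points $tv$ with $0\le t<q$.

Use the functions $1-\psi(x_1/v_1-t)$, whose supports have disjoint interiors. With coefficients up to $\tau/B$ they change the Hessian by $sE_{11}$, where $|s|\le\tau$. After division by $\|G\|+\tau$, Lemma 2.3 applies for large $R$ and gives $(q-1)/(k+1)^2$.

**Case (c).** Keep $G,v,\tau,k,b,q$ from Case (b), and take $d$ from Lemma 2.2(i). Put $\ell=\lfloor n/(2k)\rfloor$ and $\gamma=\tau/(|d|+1)$. Use $m=2\ell$ blocks $x^{(i)}\in[-bq,bq]^k$, write $s_i=x^{(i)}_1$, and define
$$f_0=\frac12\sum_{i=1}^m(x^{(i)})^TGx^{(i)}+\frac\gamma{4m}\Bigl(\sum_is_i-v_1\ell(q-1)\Bigr)^2.$$
Each $t\in X$ gives an integer point $x^{(i)}=t_iv$ that minimizes $f_0$ over the whole box.

Add $\Phi(s/v_1)$ with $|c_t|\le\gamma m/(2B)$. By (4), the resulting Hessian is
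$$\bigoplus_{i=1}^m(G+\lambda_iE_{11})+\frac\gamma mH.$$
Here $H$ acts on $s$, has off-diagonal entries in $[0,1]$ and diagonal entries $dm$, and
$$\lambda_i\ge-\gamma/2-\gamma|d|\ge-\tau.$$
So the Hessian lies in $K$. Its norm is at most $\|G\|+2\gamma$. After division by this constant, Lemma 2.3 applies for large $R$ and gives $(q^{\ell/4}-1)/(n+1)^2$, which proves (c).

**Case (d).** If $K$ is diagonal, failure of dominance gives a negative diagonal entry, and (b) applies.

Otherwise take $F$ from Lemma 2.4 on the integer points of $[0,N+2]^n$. It has a minimizer with first coordinate $t$ for each $t=0,\dots,N$. Use the functions $1-\psi(x_1-t)$ and divide by $C_0+1$. Coefficients up to $N^{-C_0}/(B(C_0+1))$ are then allowed.

Take $N=\lfloor R^{1/(2C_0)}\rfloor$. For large $R$ this allowance exceeds $2n/R$, because $n\le C_0\log N$. Lemma 2.3 gives $V_z(n,R)\ge N/(n+1)^2$, which proves (d). ∎

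***Remark* 1.** Admissible functions have known diagonal upper and lower Hessian bounds, as assumed in Ref. [3]. Theorem 2.1 thus applies even when both bounds are available. Hiding a perturbation from the evaluations is the classical method of Ref. [4]. The new point is that the required families of tied minimizers exist in every class outside the listed ones.

**Example 2.5.** Let $K$ consist of the positive semidefinite matrices with nonpositive off-diagonal entries. Consider
$$f(x)=\frac1{18}\sum_{l=1}^n(x_l-2x_{l-1})(x_l-2x_{l-1}-1),\qquad x_0=0,$$
on $\{0,\dots,2^n-1\}^n$. This function is admissible and strictly convex. Nevertheless it has $2^n$ global minimizers, one for each value of $x_n$. Small perturbations depending only on $x_n$ keep its Hessian in $K$ and can make any one of them the unique minimizer. Lemma 2.4 produces the same effect when the gain $2$ is replaced by a number arbitrarily close to $1$.

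We next consider the special case
$$(\mathrm{MIQP})\qquad\min\ \tfrac12x^TAx+b^Tx\quad\text{s.t. }x\in S,$$
with rational data encoded in binary. The class $K$ is fixed, and inputs are promised to satisfy $A\in K_n$.

**Corollary 2.6.**

(a) If $K$ is not submodular, pure integer MIQP is strongly NP-hard. If $K$ is not convex either, so is purely continuous MIQP.

(b) If $K$ is submodular but neither dominant, separately concave nor diagonal, pure integer MIQP is NP-hard, even for positive semidefinite $A$.

**Proof.** We reduce from maximum cut [12] on a simple graph with vertices $1,\dots,m$ and edge set $\mathcal E$.

(a) The multilinear function
$$\Gamma(s)=\sum_{ij\in\mathcal E}\bigl(s_is_j-\tfrac12s_i-\tfrac12s_j\bigr)$$
has the same minimum on $\{0,1\}^m$ and $[0,1]^m$, namely minus half the maximum cut. By Lemma 2.2(i), the Hessian of $\Gamma+\frac{dm}2\sum_is_i(s_i-1)$ lies in $K$. This settles the integer case, and also the continuous case when $K$ is separately concave.

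In the remaining continuous case, take rational $G$ from Lemma 2.2(iii) and a positive integer $L\ge|d|m/\tau$ with $L=O(m)$. Minimize
$$\Gamma(s)+\frac L2\sum_i(x^{(i)})^TGx^{(i)},\qquad s_i=x^{(i)}_1\in[0,1],$$
with all other coordinates bounded in absolute value by $\|v\|_\infty$. The Hessian lies in $K$, because $LG-dmE_{11}\in K_k$. The second term is nonnegative and vanishes at $x^{(i)}=s_iv/v_1$. The minimum is therefore that of $\Gamma$.

(b) We encode cuts by residues. Let $q$ be even and $\rho(s)=\langle s/q\rangle^2$ for $s\in\mathbb Z$. Write $\Delta^2\rho(s)=\rho(s+1)-2\rho(s)+\rho(s-1)$. Direct calculation gives
$$\Delta^2\rho(s)=\begin{cases}2/q^2-2/q,&s\equiv q/2\pmod q,\\ 2/q^2,&\text{otherwise.}\end{cases}$$
For a $q$-periodic function $\phi:\mathbb Z\to\{0,-1\}$, put
$$\beta_r=q-\frac q2\Delta^2\phi(q/2-r)\ge0\qquad(0\le r<q).$$
Then $\sum_r\beta_r=q^2$, and $\sum_r\beta_r\rho(s+r)$ has the same second differences as $\phi$. Both functions are periodic, so they differ by a constant.

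Let $\pi_1,\dots,\pi_m$ be the first $m$ primes and $N=\prod_i\pi_i$. For $e=ij\in\mathcal E$, let $\phi_e(s)=-1$ if exactly one of $\pi_i,\pi_j$ divides $s$, and $\phi_e(s)=0$ otherwise. The minimum of $\sum_e\phi_e$ on $\{0,\dots,N\}$ is minus the maximum cut.

Use the period $q_e=2a\pi_i\pi_j$, with $a$ from Lemma 2.2(ii). Let $\beta_{er}$ be the corresponding weights and $W$ their total. With $F$ from Lemma 2.4, minimize
$$2WN^{C_0}F(x)+\sum_{e,r}\beta_{er}\Bigl(z_{er}-\frac{x_1+r}{q_e}\Bigr)^2$$
over integer variables in $[0,N+2]$ with $x_1\le N$.

The objective is convex. By Lemma 2.2(ii), each square plus $x_1^2$ has its Hessian in $K$. By Lemma 2.4, so does $2WN^{C_0}F-Wx_1^2$. Hence the whole Hessian lies in $K$. For fixed $x_1$, minimization over the other variables gives $\sum_e\phi_e(x_1)$ plus a known constant. The construction takes polynomial time. ∎

***Remark* 2.** Lagarias [13] proved NP-hardness of simultaneous Diophantine approximation, which likewise uses one variable of large range. The additional step in (b) is Lemma 2.4, which supplies such a variable within every class covered by the statement.

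## 3 Sufficient conditions for verifiability of MINP

This section proves the upper bounds. They hold for finding a solution as well as for verifying one. Theorem 3.1 counts evaluations only.

**Theorem 3.1 (Sufficient number of evaluations).** There is an absolute constant $C$ such that a deterministic algorithm finds a feasible point within $\varepsilon$ of the minimum of an admissible problem with the following number of evaluations:

(a) $R^{Cn}$ for every $K$;

(b) $O((nR)^C)$ if $K$ is submodular;

(c) $2^n$ if $K$ is separately concave, and $O(n^C)$ if it is also submodular;

(d) $O(n2^n\log R)$ if $K$ is convex, and $O(n\log(nR))$ if in addition all variables are continuous;

(e) $O(n^3\log^2(nR))$ if $K$ is dominant.

The same bounds, increased by two, hold for the size of a smallest certificate.

**Proof.** For the last statement, take the queried points together with the output $\hat x$ and the given minimizer $\bar x$. The algorithm runs identically on any admissible $g$ that agrees with $f$ there. Hence
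$$g(\bar x)=f(\bar x)\le f(\hat x)=g(\hat x)\le\min_Sg+\varepsilon.$$

We next recall a standard inequality. For $x,y\in\bar S$ and $\alpha\ge0$, put $d=(x-y-\alpha\mathbf 1)_+$ and $e=x-y-d$. Then
$$f(x)+f(y)-f(y+d)-f(x-d)=\int_0^1\!\!\int_0^1d^T\nabla^2f(y+sd+te)\,e\,ds\,dt,$$
and all points in the integral lie in $\bar S$. If $d_i>0$, then $e_i=\alpha\ge e_j$ for every $j$. For a matrix $H$ with nonpositive off-diagonal entries this gives $(He)_i\ge\alpha\sum_jH_{ij}$. Therefore
$$f(x)+f(y)\ge f\bigl((x-\alpha\mathbf 1)\vee y\bigr)+f\bigl(x\wedge(y+\alpha\mathbf 1)\bigr),\tag{5}$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. This holds for $\alpha=0$ if $K$ is submodular, and for all $\alpha\ge0$ if $K$ is dominant.

**Case (a).** Divide each continuous interval into $R^2$ equal parts, and keep the integer values of the other variables. Since $\partial_{ii}f\le1$, moving one continuous coordinate to the better adjacent grid value raises $f$ by at most $1/(8R^2)$. The grid therefore contains a point within $\varepsilon$ of the minimum. It has at most $(R^2+1)^n$ points.

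**Case (b).** By (5), $f$ is submodular on this grid. Encoding each coordinate by the thresholds it exceeds turns the grid into a ring family on at most $nR^2$ elements. Schrijver's algorithm [14] minimizes $f$ on it with polynomially many evaluations.

**Case (c).** A separately concave function attains its minimum at a vertex of $\bar S$, and all vertices are feasible. Enumerate them, or apply Ref. [14] to them if $K$ is submodular.

**Case (d).** We follow the centerpoint method [6]. Identify the grid affinely with an integer box, and let $Y$ be the set of grid points not yet discarded. Consider the convex hulls of all subsets of $Y$ with more than $(1-2^{-n})|Y|$ points. Any $2^n$ of them share a point of $Y$. By Doignon's theorem [15], a finite family of convex sets in $\mathbb R^n$ has a common integer point if every $2^n$ of them do. So all these hulls contain a common grid point $z$.

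Evaluate at $z$ and discard the points $x$ with $\nabla f(z)^T(x-z)\ge0$. None of them is better than $z$. At most $(1-2^{-n})|Y|$ points remain, since their convex hull excludes $z$. After $O(n2^n\log R)$ steps $Y$ is empty, and the best queried point minimizes $f$ on the grid.

For continuous problems, first evaluate the gradient at one point. If $|\partial_if|>\sqrt nR$ there, then $f$ is monotone in $x_i$ throughout $\bar S$, and we fix $x_i$ at the appropriate bound. On the remaining box, $f$ varies by at most $W=2n^2R^2$.

We use the center of gravity method in the following form. Let $h$ be convex on a $k$-dimensional box and vary there by at most $W$, and let $0<\delta\le W/2$. Suppose that at each queried point $z$ we obtain a vector $s$ with
$$h(y)\ge h(z)+s^T(y-z)-\delta\quad\text{for all }y\text{ in the box}.\tag{6}$$
Then one of $O(k\log(W/\delta))$ queries has value at most $\min h+2\delta$.

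To see this, query the centroid of the current region and retain the part where $s^T(y-z)\le0$. If $s=0$ we are done. Otherwise the volume shrinks by a factor $1-1/\mathrm e$, by Grünbaum's inequality [16]. Within the stated number of steps, we discard a point $y$ of the copy of the box contracted by $\delta/W$ about a minimizer. At that step (6) gives $h(z)\le h(y)+\delta\le\min h+2\delta$.

Taking $h=f$ and $\delta=\varepsilon/2$ completes (d).

**Case (e).** Fix the monotone variables as above. Write $x=(y,z)$, where $z$ collects the integer variables, and put $g(z)=\min_yf(y,z)$. For any given $z$, the method of Case (d) finds a feasible point whose value is within $\eta=\varepsilon/(4nR)$ of $g(z)$, using $O(n\log(nR))$ evaluations.

Applying (5) to minimizers in $y$ shows that $g$ satisfies (5) for all integers $\alpha\ge0$. Thus $g$ is $L^\natural$-convex. Its Lovász extension $\hat g$ is then convex [9, Chap. 7]. This extension interpolates $g$ linearly on the simplices obtained by ordering the fractional parts of the coordinates in each unit cube.

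On such a simplex, each partial derivative of $\hat g$ is the difference of two vertex values. Approximating at most $n+1$ values of $g$ therefore gives (6) for $h=\hat g$ with $\delta=nR\eta=\varepsilon/4$. After $O(n\log(nR))$ steps, some queried point has $\hat g\le\min g+\varepsilon/2$. A vertex of its simplex satisfies the same inequality. The feasible point found for that vertex is within $\varepsilon/2+\eta\le\varepsilon$ of the minimum. ∎

Theorems 2.1 and 3.1 prove the table in Section 1. In particular, they give the following characterizations.

**Corollary 3.2.** For every Hessian class $K$:

1. $V_c$ is bounded by a polynomial in $n$ and $R$ if and only if $K$ is convex or submodular.
2. $V$ is bounded by a polynomial in $n$ and $R$ if and only if $K$ is submodular.
3. $V_c$ is bounded by a polynomial in $n$ and $\log R$ if and only if $K$ is convex, or is both submodular and separately concave.
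4. $V$ is bounded by a polynomial in $n$ and $\log R$ if and only if $K$ is dominant, or is both submodular and separately concave.

Statements 2 and 4 also hold for $V_z$.

***Remark* 3.** Conditions that are not preserved by sums, such as bounded treewidth, a bounded number of negative eigenvalues, or $M^\natural$-convexity, lie outside this classification. So do conditions that treat integer and continuous variables differently.

For the quadratic problem we obtain a trichotomy of running times.

**Corollary 3.3.** For a fixed Hessian class $K$, pure integer MIQP is

1. solvable in polynomial time if $K$ is diagonal, dominant, or both submodular and separately concave;
2. NP-hard but solvable in pseudopolynomial time for every other submodular $K$;
3. strongly NP-hard if $K$ is not submodular.

**Proof.** The hardness statements are Corollary 2.6. A diagonal problem splits into univariate problems. In the dominant case (5) gives $L^\natural$-convexity, and the scaling algorithm of Ref. [9, Chap. 10] is polynomial in the dimension and the logarithm of the ranges. The algorithms for submodular classes in Cases (b) and (c) of Theorem 3.1 run in pseudopolynomial and polynomial time, respectively. ∎

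The last example shows that these boundaries are abrupt.

**Example 3.4.** Fix $\delta>0$, however small. Each of the following conditions defines a Hessian class.

(i) Require $H$ to be positive semidefinite with nonpositive off-diagonal entries and
$$\sum_{j\ne i}|H_{ij}|\le(1+\delta)H_{ii}.$$
For $\delta=0$ the class is dominant, and integer quadratic programming is polynomial. For $\delta>0$ it contains
$$\begin{pmatrix}1&-(1+\delta)\\-(1+\delta)&(1+\delta)^2\end{pmatrix},$$
whose first row has negative sum. Integer quadratic programming is then NP-hard, and $V_z$ is not bounded by any polynomial in $n$ and $\log R$.

(ii) Require $\sum_{j\ne i}|H_{ij}|\le\delta H_{ii}$. The class is convex but not submodular. Thus $V_c=O(n\log(nR))$, whereas $V_z\ge2^{cn}$ for large $n$ and $R$.

(iii) Require $H+\delta\operatorname{diag}(H_{11},\dots,H_{nn})$ to be positive semidefinite. The class contains
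$$\begin{pmatrix}1&1+\delta\\1+\delta&1\end{pmatrix},$$
so it is neither convex, submodular nor separately concave. Hence $V_c=R^{\Theta(n)}$ for large $n$ and $R$, and grid search is optimal up to a constant factor in the exponent.

## References

[1] Beck A, Teboulle M. Global optimality conditions for quadratic optimization problems with binary constraints [J]. SIAM J Optim, 2000, 11: 179.

[2] Jeyakumar V, Rubinov A M, Wu Z Y. Sufficient global optimality conditions for non-convex quadratic minimization problems with box constraints [J]. J Glob Optim, 2006, 36: 471.

[3] Quan J, Li G Q. Global optimality conditions for mixed integer nonlinear programming problems [J]. J Sichuan Univ: Nat Sci Ed, 2017, 54: 452.

[4] Nemirovski A S, Yudin D B. Problem complexity and method efficiency in optimization [M]. New York: Wiley, 1983.

[5] Baes M, Oertel T, Weismantel R. Duality for mixed-integer convex minimization [J]. Math Program, 2016, 158: 547.

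[6] Basu A, Oertel T. Centerpoints: a link between optimization and convex geometry [J]. SIAM J Optim, 2017, 27: 866.

[7] Topkis D M. Minimizing a submodular function on a lattice [J]. Oper Res, 1978, 26: 305.

[8] Bach F. Submodular functions: from discrete to continuous domains [J]. Math Program, 2019, 175: 419.

[9] Murota K. Discrete convex analysis [M]. Philadelphia: SIAM, 2003.

[10] Thapper J, Živný S. The complexity of finite-valued CSPs [J]. J ACM, 2016, 63: Article 37.

[11] Bodirsky M, Mamino M, Viola C. Piecewise linear valued CSPs solvable by linear programming relaxation [J]. ACM Trans Comput Log, 2022, 23(1).

[12] Garey M R, Johnson D S, Stockmeyer L. Some simplified NP-complete graph problems [J]. Theor Comput Sci, 1976, 1: 237.

[13] Lagarias J C. The computational complexity of simultaneous Diophantine approximation problems [J]. SIAM J Comput, 1985, 14: 196.

[14] Schrijver A. A combinatorial algorithm minimizing submodular functions in strongly polynomial time [J]. J Combin Theory Ser B, 2000, 80: 346.

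[15] Doignon J P. Convexity in cristallographical lattices [J]. J Geom, 1973, 3: 71.

[16] Grünbaum B. Partitions of mass-distributions and of convex bodies by hyperplanes [J]. Pacific J Math, 1960, 10: 1257.
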